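# Full-Dimensional Representations Are Rate-Optimal for Meta-Learning under Every Log-Concave Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A meta-learner can truncate an estimated task covariance, or it can keep all $d$ directions and weight them. Existing guarantees for the second choice concern exact labels or estimators that are affine in the labels.

We determine the error of the weighted representation under every log-concave label noise. With $t$ samples from a new task, one convex program has error $O(\omega(r/t)^2+\tau_r)$ for each $r\le ct$. Here $\omega$ is the Hellinger modulus of the noise, and $\tau_r$ is the sum of the squared weights beyond the largest $r$. The bound has no logarithm, eigengap or condition number. The inputs need only second moments and a small-ball condition.

A lower bound of the same form holds for every Gaussian task distribution and every estimator. For uniform noise and power-law spectra, our rate is polynomially faster than that of any weighted ridge or least squares estimator.

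## 1 Introduction

In linear meta-learning, earlier tasks provide an estimate $\hat M$ of the task covariance $\Sigma$, and a new task must be learned from $t$ samples. [Anonymous, 2021] proposed weighting the features by $\hat M^{1/2}$ and interpolating, without dimension reduction. Their main result (Theorem 3.3 there) assumes Gaussian inputs, Gaussian tasks and exact labels. It bounds the error by a constant times
$$
d^2\Delta_0^2+\Big(1+\frac{\hat\lambda_1 d}{\hat\lambda_r t}\Big)d\,\hat\lambda_{r+1}, \tag{1.1}
$$
where $\hat\lambda_j$ are the eigenvalues of $\hat M$ and $\Delta_0$ bounds the error in its square root. They name label noise as a direction for further work.

Later papers include noise. [Sun et al., 2021] find the asymptotically optimal weights for interpolation, and [Jin et al., 2024] do so for generalized ridge regression, following [Wu and Xu, 2020]. [Konobeev et al., 2021] give matching bounds for Gaussian noise. Finite-sample bounds for ridge regression with general spectra appear in [Tsigler and Bartlett, 2023, Cheng and Montanari, 2024]. With Gaussian inputs and exact labels, the problem reduces to randomized low-rank approximation, where the order $\tau_r$ is known [Halko et al., 2011, Epperly and Webber, 2026]. We claim no novelty for that special case.

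All these estimators are affine in the new task's labels, so their risk depends only on the mean and variance of the noise. Noise with a sharp edge, such as dithered rounding error, permits faster estimation [Ibragimov and Has'minskii, 1981, Meister and Reiß, 2013]. The natural benchmark is the Hellinger modulus [Donoho and Liu, 1991].

The closest regression results are the following. [Yi and Neykov, 2024] treat uniform noise in overdetermined and sparse models. [Compton and Schramm, 2026] obtain Hellinger modulus rates in overdetermined regression with symmetric log-concave noise. Unlike us, they do not need to know the noise law.

We ask whether a weighted representation with $d\gg t$ can attain the best possible error for every spectrum and every log-concave noise. The usual comparison arguments fail here. The true coefficient vector has squared norm about $d$, and its truncation can have likelihood zero.

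**Contributions:**

We answer this question positively, up to constant factors in the error and the sample size, for sub-Gaussian tasks and possibly heavy-tailed inputs. After a floor is added to the weights, (1.1) is replaced by
$$
\omega(r/t)^2+d\Delta_0^2+\sum_{j>r}\hat\lambda_j , \tag{1.2}
$$
where $\omega=0$ for exact labels. Each of the three terms is necessary.

Section 2 gives the model and algorithm. Subsection 3.1 contains the upper bounds, and Subsection 3.2 the lower bound. Section 4 evaluates the rates in examples. Complete proofs are in the supplement.

## 2 Problem formulation

We condition on the meta-training data, so the representation is deterministic. For $W\succeq0$, let $\tau_r(W)$ be the sum of all but the $r$ largest eigenvalues of $W$. The constants $c,C,C_0,C_1,\dots$ are absolute, and $C_\nu$ depends only on the parameter $\nu$ below.

**Definition 2.1** ***Data distribution.*** *The rows $x_1,\dots,x_t$ of $X\in\mathbb R^{t\times d}$ are i.i.d. with $\mathbb E\,xx^\top=I$. For some $\nu\in(0,1]$ and all unit vectors $v$,*
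$$
\mathbb P(|x^\top v|\ge\nu)\ge\nu. \tag{2.1}
$$

**Definition 2.2** ***Noise distribution.*** *The errors $\xi_i$ are i.i.d. with log-concave density $f=e^{-V}$, taken upper semicontinuous. We also allow exact labels, $\xi_i=0$. In that case $V(0)=0$ and $V=\infty$ elsewhere.*

The density need not be symmetric, smooth or everywhere positive.

**Definition 2.3** ***Hellinger modulus.*** *Let*
$$
D(s)=-\log\int\sqrt{f(z)f(z-s)}\,dz,\qquad \omega(h)=\sup\{s\ge0: D(s)\le h\}.
$$
*For exact labels, set $\omega\equiv0$.*

**Definition 2.4** ***Meta-test task.*** *The labels are $y_i=x_i^\top\beta+\xi_i$, with $\beta$, $X$ and $\xi$ independent. A representation $B\in\mathbb R^{d\times d}$ covers the task distribution if*
$$
\mathbb E\,e^{\theta^\top\beta}\le e^{\|B^\top\theta\|^2/2}\quad\text{for all }\theta .
$$

In particular, $B$ covers $\mathcal N(0,\Sigma)$ whenever $\Sigma\preceq BB^\top$.

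**Definition 2.5** ***Generalization error.*** *For an estimate $\hat\beta$, let $\mathcal L(\hat\beta)=\mathbb E_x(x^\top\hat\beta-x^\top\beta)^2=\|\hat\beta-\beta\|^2$. The benchmark rate is*
$$
\mathcal E_t(W)=\min_{0\le r\le t}\{\omega(r/t)^2+\tau_r(W)\}.
$$

Given $B$, we estimate the task by
$$
\hat\beta=B\hat\alpha,\qquad \hat\alpha=\arg\min_\alpha\Big\{\tfrac12\|\alpha\|^2+\sum_{i=1}^tV(y_i-x_i^\top B\alpha)\Big\}. \tag{2.2}
$$
For exact labels this is the interpolator $\hat\alpha=(XB)^\dagger y$. For Gaussian noise it is ridge regression. For uniform noise it is the shortest $\alpha$ whose residuals all lie in the noise interval.

> **Algorithm 1** Full-dimensional weighted regression
>
> **Input:** covariance estimate $\hat M$, accuracy $\Delta_0$, loss $V$, data $(X,y)$.
>
> 1. Compute the eigenvectors $\hat U$ and eigenvalues $\hat\Lambda=\operatorname{diag}(\hat\lambda_j)$ of $\hat M$, replacing negative eigenvalues by zero.
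> 2. Set $B=\hat U(2\hat\Lambda+2\Delta_0^2I)^{1/2}$.
> 3. Return $\hat\beta$ from (2.2).

**Remark 2.1** *Program (2.2) does not use the input distribution. If the inputs are $\Sigma_x^{1/2}x_i$ with $\Sigma_x$ unknown, our results apply to the prediction error after replacing $(B,\beta)$ by $(\Sigma_x^{1/2}B,\Sigma_x^{1/2}\beta)$.*

With $W=BB^\top$, the results are as follows.

1. (Theorems 3.1 and 3.2) The error of (2.2) is **upper** bounded by $O(\omega(r/t)^2+\tau_r(W))$.
2. (Corollary 3.4) Algorithm 1 attains (1.2).
3. (Theorem 3.5) The error of every estimator is **lower** bounded by $\Omega(\mathcal E_t(\Sigma))$.

## 3 Main theorems

### 3.1 Overparametrized case ($R=d$)

Here the representation dimension $R$ equals $d$. Put $t'=\lfloor\nu^4t/2048\rfloor$ and assume $t'\ge1$.

**Theorem 3.1** *Suppose $B$ covers the task distribution, and let $W=BB^\top$. For each integer $1\le r\le t'$, the estimator (2.2) satisfies, with probability at least $1-e^{-r}$,*
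$$
\mathcal L(\hat\beta)\le C_\nu\big(\omega(r/t)^2+\tau_r(W)\big).
$$

The estimator does not depend on $r$, so no effective dimension has to be selected. The corresponding bound in expectation is the following.

**Theorem 3.2** *Under the same assumptions,*
$$
\mathbb E\,\mathcal L(\hat\beta)\le C_\nu\big(\mathcal E_{t'}(W)+e^{-t'/4}\operatorname{tr}W\big).
$$

An exponentially small term is unavoidable, because Definition 2.1 allows $x=0$ with constant probability.

The proofs rest on one lemma. When the noise has a density, define
$$
\ell(v)=\sum_{i=1}^t\big[V(\xi_i-x_i^\top v)-V(\xi_i)\big].
$$
This is the negative log-likelihood ratio of $\beta+v$ against $\beta$. It is convex and does not depend on $\beta$. Write $\gamma_\Gamma$ for the law $\mathcal N(0,\Gamma)$.

**Lemma 3.3** *Let $s>0$, $m\ge\max\{1,tD(s)\}$ and $\Gamma\succeq0$ with $\operatorname{tr}\Gamma\le2s^2$. With probability at least $1-2e^{-m}$, the closed symmetric convex set*
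$$
\mathcal K=\{v:\ \|v\|\le2s,\ \ \ell(v)\le C_1m,\ \ \ell(-v)\le C_1m\}
$$
*satisfies $\gamma_\Gamma(\mathcal K)\ge e^{-C_1m}$. Condition (2.1) is not needed.*

We outline its use. By Gaussian isoperimetry, the weak directions of $\beta$ split into a point of $\mathcal K$ and a part with coefficient norm $O(\sqrt m)$. This gives a comparison point for (2.2) whose cost is $O(m)$, whatever $d$ is. If a distant point had an equally small cost, its midpoints with $\mathcal K$ would form a large set of distant points with high likelihood. A Hellinger calculation excludes this.

The ingredients have precedents. Šidák's inequality and isoperimetry are used in a similar way in discrepancy theory [Giannopoulos, 1997, Rothvoss, 2017]. The splitting is familiar from Gaussian process priors [van der Vaart and van Zanten, 2008]. Integrating the square root of a likelihood ratio is a device of [Walker and Hjort, 2001]. For very small noise we use the small-ball method of [Mendelson, 2015].

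• $\hat M=\Sigma$. For $\beta\sim\mathcal N(0,\Sigma)$, take $B=\Sigma^{1/2}$. Both theorems then hold with $W=\Sigma$.

• $\hat M\ne\Sigma$. Write $\Sigma=U\Lambda U^\top$. As in [Anonymous, 2021], let $\Delta=\hat U\hat\Lambda^{1/2}-U\Lambda^{1/2}$.

**Corollary 3.4** *Let $\beta\sim\mathcal N(0,\Sigma)$ and $\|\Delta\|\le\Delta_0$. For $1\le r\le t'$, Algorithm 1 satisfies, with probability at least $1-e^{-r}$,*
$$
\mathcal L(\hat\beta)\le b:=C_\nu\Big(\omega(r/t)^2+d\Delta_0^2+\sum_{j>r}\hat\lambda_j\Big).
$$
*For exact labels, also $\mathbb E_\beta\mathcal L(\hat\beta)\le2b$ with probability at least $1-12e^{-r}$ over $X$.*

*Proof.* We have $\Sigma\preceq2\hat U\hat\Lambda\hat U^\top+2\Delta\Delta^\top\preceq BB^\top$, so Theorem 3.1 applies.

For exact labels and fixed $X$, the error is a nonnegative Gaussian quadratic form. Thus $\mathbb E_\beta\mathcal L^2\le3(\mathbb E_\beta\mathcal L)^2$. By Paley–Zygmund, $\mathbb E_\beta\mathcal L>2b$ implies $\mathbb P_\beta(\mathcal L>b)\ge1/12$. Markov's inequality over $X$ finishes the proof. ∎

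**Remark 3.1** *Compared with (1.1), the condition number disappears and the perturbation term is smaller by a factor $d$. The floor is needed for the second gain. Take Gaussian inputs, exact labels, $d=2t$, $\Sigma=\Delta_0^2I$ and $\hat M=\Delta_0^2\operatorname{diag}(I_t,0)$. Without the floor, $\mathbb E_\beta\mathcal L\ge\Delta_0^2\|X_1^{-1}X_2\|_F^2$, where $X=[X_1,X_2]$. With constant probability $\sigma_{\min}(X_1)\le C/\sqrt t$ [Rudelson and Vershynin, 2008], and the error is at least $cd^2\Delta_0^2$.*

### 3.2 Arbitrary representation dimension

The next bound applies to every estimator, including one that knows $\Sigma$ and the input and noise laws. It therefore covers every choice of $R$ and of weights.

**Theorem 3.5** *Let $\beta\sim\mathcal N(0,\Sigma)$. For all i.i.d. inputs with $\mathbb E\,xx^\top=I$, every noise in Definition 2.2 and every estimator $\tilde\beta$,*
$$
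\mathbb E\,\mathcal L(\tilde\beta)\ge c\,\mathcal E_t(\Sigma).
$$

The proof uses Lemma 3.3 to bound the ratio of posterior to prior density at the true task. A small ball then cannot capture the task with high probability. This last step is a standard information-density converse; compare [Kostina and Verdú, 2013].

For $B=\Sigma^{1/2}$, the two subsections give
$$
c\,\mathcal E_t(\Sigma)\le\inf_{\tilde\beta}\mathbb E\,\mathcal L(\tilde\beta)\le\mathbb E\,\mathcal L(\hat\beta)\le C_\nu\big(\mathcal E_{t'}(\Sigma)+e^{-t'/4}\operatorname{tr}\Sigma\big).
$$

**Remark 3.2** *If $\tau_{t'}(\Sigma)\le\omega(1)^2$, the rates match at the same sample size, since $\mathcal E_{t'}\le2(t/t')^2\mathcal E_t$. Indeed, $\omega$ is concave. For $r\le t'$ this gives $\omega(r/t')\le(t/t')\omega(r/t)$. For $r>t'$ it gives $\omega(r/t)\ge(t'/t)\omega(1)$, while $\mathcal E_{t'}\le2\omega(1)^2$.*

**Remark 3.3** *For any $\hat M$ and $\Delta_0$, the covariance $\Sigma=\hat U(\hat\Lambda^{1/2}+\Delta_0I)^2\hat U^\top$ satisfies the hypothesis of Corollary 3.4. It has $\tau_r(\Sigma)\ge(d-r)\Delta_0^2+\sum_{j>r}\hat\lambda_j$. Hence, for $d\ge2t$, every estimator has risk at least a constant times the minimum of (1.2) over $0\le r\le t$.*

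## 4 Examples

The modulus is explicit for common noise laws.

| Noise | $\omega(h)$ | Order of the bound |
|---|---|---|
| None | $0$ | $\tau_r$ |
| $\mathcal N(0,\sigma^2)$ | $\sigma\sqrt{8h}$ | $\sigma^2r/t+\tau_r$ |
| Uniform on an interval of length $q$ | $q(1-e^{-h})$ | $q^2r^2/t^2+\tau_r$ |
| Exponential with mean $q$ | $2qh$ | $q^2r^2/t^2+\tau_r$ |

Take Gaussian tasks with eigenvalues $\lambda_j=j^{-1-2a}$, where $a>0$ is fixed and $d\ge2t$. Let the noise be uniform on $[-1,1]$. Theorems 3.2 and 3.5 show that (2.2), with $B=\Sigma^{1/2}$, has
$$
\mathbb E\,\mathcal L(\hat\beta)\asymp t^{-2a/(a+1)}.
$$

An estimator affine in $y$ has the same risk under Gaussian noise of equal variance. Theorem 3.5, applied to that noise, bounds its risk below by a constant times $t^{-2a/(2a+1)}$. Thus no choice of weights, truncation level or ridge parameter, made independently of the new labels, attains our rate. For $a=1$, the two rates are $t^{-1}$ and $t^{-2/3}$.

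## 5 Conclusion and discussion

Keeping every direction and weighting it is rate-optimal for Gaussian tasks under every log-concave noise. The spectrum enters through $\tau_r$, the noise through $\omega$, and the inputs through one small-ball constant.

Several questions remain. The algorithm needs the noise law and a valid bound $\Delta_0$, and it would be useful to adapt to both. We take the meta-training accuracy as given and have not optimized the constants, including the ratio $t'/t$. Finally, the comparison point uses the independence of $\ell$ and $\beta$, so nonadditive label models need a further argument.

## References

[Anderson, 1955] Anderson, T. W. The integral of a symmetric unimodal function over a symmetric convex set and some probability inequalities. *Proc. Amer. Math. Soc.*, 6.

[Anonymous, 2021] Towards understanding the role of representation dimension in meta-learning. Submitted to AISTATS 2021.

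[Borell, 1975] Borell, C. The Brunn–Minkowski inequality in Gauss space. *Invent. Math.*, 30.

[Cheng and Montanari, 2024] Cheng, C. and Montanari, A. Dimension free ridge regression. *Ann. Statist.*, 52.

[Compton and Schramm, 2026] Compton, S. and Schramm, T. Algorithms for adaptive and heteroskedastic linear regression at the computational threshold. arXiv:2608.18402.

[Donoho and Liu, 1991] Donoho, D. and Liu, R. Geometrizing rates of convergence, II. *Ann. Statist.*, 19.

[Epperly and Webber, 2026] Epperly, E. and Webber, R. Sharp analysis of sketched least squares and randomized low-rank approximation. arXiv:2605.19096.

[Giannopoulos, 1997] Giannopoulos, A. On some vector balancing problems. *Studia Math.*, 122.

[Halko et al., 2011] Halko, N., Martinsson, P.-G., and Tropp, J. Finding structure with randomness. *SIAM Review*, 53.

[Ibragimov and Has'minskii, 1981] Ibragimov, I. and Has'minskii, R. *Statistical Estimation: Asymptotic Theory*. Springer.

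[Jin et al., 2024] Jin, Y., Balasubramanian, K., and Paul, D. Meta-learning with generalized ridge regression. arXiv:2403.19720.

[Khatri, 1967] Khatri, C. G. On certain inequalities for normal distributions and their applications to simultaneous confidence bounds. *Ann. Math. Statist.*, 38.

[Konobeev et al., 2021] Konobeev, M., Kuzborskij, I., and Szepesvári, C. A distribution-dependent analysis of meta-learning. *ICML*.

[Kostina and Verdú, 2013] Kostina, V. and Verdú, S. Lossy joint source-channel coding in the finite blocklength regime. *IEEE Trans. Inform. Theory*, 59.

[Meister and Reiß, 2013] Meister, A. and Reiß, M. Asymptotic equivalence for nonparametric regression with non-regular errors. *Probab. Theory Related Fields*, 155.

[Mendelson, 2015] Mendelson, S. Learning without concentration. *J. ACM*, 62.

[Rothvoss, 2017] Rothvoss, T. Constructive discrepancy minimization for convex sets. *SIAM J. Comput.*, 46.

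[Rudelson and Vershynin, 2008] Rudelson, M. and Vershynin, R. The least singular value of a random square matrix is $O(n^{-1/2})$. *C. R. Math.*, 346.

[Šidák, 1967] Šidák, Z. Rectangular confidence regions for the means of multivariate normal distributions. *J. Amer. Statist. Assoc.*, 62.

[Sun et al., 2021] Sun, Y., Narang, A., Gulluk, H. I., Oymak, S., and Fazel, M. Towards sample-efficient overparameterized meta-learning. *NeurIPS*.

[Tsigler and Bartlett, 2023] Tsigler, A. and Bartlett, P. Benign overfitting in ridge regression. *JMLR*, 24.

[van der Vaart and van Zanten, 2008] van der Vaart, A. and van Zanten, H. Rates of contraction of posterior distributions based on Gaussian process priors. *Ann. Statist.*, 36.

[Vershynin, 2018] Vershynin, R. *High-Dimensional Probability*. Cambridge University Press.

[Walker and Hjort, 2001] Walker, S. and Hjort, N. L. On Bayesian consistency. *J. R. Stat. Soc. B*, 63.

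[Wu and Xu, 2020] Wu, D. and Xu, J. On the optimal weighted $\ell_2$ regularization in overparameterized linear regression. *NeurIPS*.

[Yi and Neykov, 2024] Yi, Y. and Neykov, M. Non-asymptotic bounds for the $\ell_\infty$ estimator in linear regression with uniform noise. *Bernoulli*, 30.

# Supplementary material

## A Preliminaries

We quote five facts. Here $\mathcal C$ is a symmetric convex set, $\gamma=\gamma_I$ and $z\sim\gamma$.

**(G1)** [Khatri, 1967, Šidák, 1967] For every symmetric slab $\mathcal S$, we have $\gamma_\Gamma(\mathcal C\cap\mathcal S)\ge\gamma_\Gamma(\mathcal C)\gamma_\Gamma(\mathcal S)$.

**(G2)** [Anderson, 1955] For every $b$, we have $\gamma_\Gamma(\mathcal C+b)\le\gamma_\Gamma(\mathcal C)$. Hence $\gamma_{\Gamma'}(\mathcal C)\ge\gamma_\Gamma(\mathcal C)$ if $0\preceq\Gamma'\preceq\Gamma$.

**(G3)** If $\Gamma=SS^\top$, then $\gamma_\Gamma(\mathcal C+Su)\ge e^{-\|u\|^2/2}\gamma_\Gamma(\mathcal C)$. This follows from the Gaussian shift formula and $\cosh\ge1$.

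**(G4)** [Borell, 1975] If $\gamma(\mathcal C)\ge e^{-a}$, then $\mathbb P(\operatorname{dist}(z,\mathcal C)>\sqrt{2a}+u)\le e^{-u^2/2}$ for $u\ge0$.

**(G5)** (Talagrand's comparison theorem; [Vershynin, 2018, Sections 8.5–8.6]) Suppose $\mathbb E e^{\theta^\top\zeta}\le e^{\|\theta\|^2/2}$ for all $\theta$, and let $N$ be a $\rho$-Lipschitz seminorm. With probability at least $1-2e^{-u}$,
$$
N(\zeta)\le C\big(\mathbb EN(z)+\rho\sqrt u\big).
$$

We also need properties of the modulus. The integral in Definition 2.3 is even and continuous in $s$, is below one for $s\neq0$, and tends to zero at infinity. It is log-concave by Prékopa's theorem. Therefore $D$ is convex, $D(\omega(h))=h$, and $\omega$ is concave. For $a\ge1$,
$$
D(as)\ge aD(s),\qquad \omega(ah)\le a\,\omega(h). \tag{A.1}
$$

Let $H=1-e^{-D}$ be the squared Hellinger distance between $f$ and its translate. It is nondecreasing on $[0,\infty)$, and $\frac12\min\{1,D\}\le H\le D$. For $s>0$,
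$$
H(w)\le4D(s)\big(|w|/s+w^2/s^2\big). \tag{A.2}
$$
For $|w|\le s$ this follows from convexity of $D$. For $|w|>s$, the Hellinger triangle inequality gives $H(w)\le\lceil|w|/s\rceil^2H(s)$.

## B Proof of Lemma 3.3

Almost surely $f(\xi_i)>0$. Define
$$
q_i(w)=\frac{\sqrt{f(\xi_i+w)f(\xi_i-w)}}{f(\xi_i)} .
$$
This function is even and log-concave, with $q_i(0)=1$. Thus it takes values in $[0,1]$ and is nonincreasing in $|w|$. By log-concavity, $f(a+w)f(a-w)=0$ whenever $f(a)=0$. Consequently
$$
\mathbb E_\xi q_i(w)=1-H(2w),\qquad \prod_iq_i(x_i^\top v)=e^{-(\ell(v)+\ell(-v))/2}.
$$

Put $\sigma_i^2=x_i^\top\Gamma x_i$ and $G_i=\mathbb E_zq_i(\sigma_iz)$, where $z\sim\mathcal N(0,1)$. The superlevel sets of $v\mapsto q_i(x_i^\top v)$ are symmetric slabs. The ball of radius $2s$ has $\gamma_\Gamma$-measure at least $1/2$, by Markov's inequality. Integrating over the levels and applying (G1) repeatedly gives
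$$
J:=\int_{\|v\|\le2s}e^{-(\ell(v)+\ell(-v))/2}\,d\gamma_\Gamma(v)\ \ge\ \frac12\prod_iG_i. \tag{B.1}
$$

We bound a negative moment of $G_i$. Condition on $x_i$ and set $h_i=(m/t)(1+\sigma_i^2/s^2)$. By (A.2),
$$
\mathbb E_\xi(1-G_i)=\mathbb E_zH(2\sigma_iz)\le Ch_i.
$$
For $0<\delta\le1$, we have $\mathbb P(|z|\le\delta)\ge\delta/2$, and so $G_i\ge\delta q_i(\sigma_i\delta)/2$. Hence
$$
\mathbb P_\xi(G_i<\delta/4)\le\mathbb P_\xi\big(q_i(\sigma_i\delta)<1/2\big)\le2H(2\sigma_i\delta)\le C\delta h_i .
$$
Since $g^{-1/2}\le1+2(1-g)$ on $[1/4,1]$,
$$
\mathbb E_\xi G_i^{-1/2}\le1+2\,\mathbb E_\xi(1-G_i)+\sum_{j\ge0}2^{j+2}\,\mathbb P_\xi(G_i<4^{-j-1})\le1+Ch_i .
$$
Now $\mathbb E h_i\le3m/t$, because $\mathbb E\sigma_i^2=\operatorname{tr}\Gamma$. Independence gives $\mathbb E\prod_iG_i^{-1/2}\le e^{Cm}$. By (B.1) and Markov's inequality, $J\ge e^{-C_0m}$ with probability at least $1-e^{-m}$.

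Also $\mathbb Ee^{-\ell(v)}\le1$ for each $v$. Thus $\int e^{-\ell}\,d\gamma_\Gamma\le e^m$ with probability at least $1-e^{-m}$.

Assume both events and put $L=(C_0+3)m$. The set where $\min\{\ell(v),\ell(-v)\}<-L$ has measure at most $2e^{m-L}$. The set where $\ell(v)+\ell(-v)>2L$ contributes at most $e^{-L}$ to $J$. The integrand of $J$ is at most one, so the rest of the ball has measure at least
$$
e^{-C_0m}\big(1-2e^{-2m}-e^{-3m}\big)\ge\tfrac12e^{-C_0m}.
$$
On this remaining set, $\ell(\pm v)\le3L$. Take $C_1=3(C_0+3)$. ∎

## C Proof of Theorem 3.1

The covering condition forces $\beta\in\operatorname{range}(B)$ almost surely. So $\beta=B\zeta$, where $\zeta=B^\dagger\beta$ satisfies the hypothesis of (G5). The objective in (2.2) is lower semicontinuous, strongly convex and finite at $\zeta$. It therefore has a unique minimizer.

Let $P$ and $\Pi$ project onto the top $\min\{r,d\}$ left and right singular vectors of $B$. Put $T=(I-P)B=B(I-\Pi)$, so that $\|T\|_F^2=\tau_r:=\tau_r(W)$. Let $\kappa$ be a sufficiently large absolute multiple of $\nu^{-2}$, and set
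$$
s=\kappa^2\max\{\omega(r/t),\sqrt{\tau_r}\},\qquad \hat v=\hat\beta-\beta.
$$
It suffices to prove $\|\hat v\|\le C_\nu s$. The constants $C_1,\dots,C_4$ do not depend on $\kappa$.

### Case 1: the noise has a density and $D(s)\le1/\kappa$

Let $m=tD(s)$. By (A.1), $m\ge\kappa^2r$. Define
$$
S=\big[(s/\sqrt r)P,\ \ \kappa T\big],\qquad \Gamma=SS^\top .
$$
Then $\operatorname{tr}\Gamma\le2s^2$, and we work on the event of Lemma 3.3. The vector $\hat\alpha$ minimizes
$$
F(\alpha)=\tfrac12\|\alpha\|^2+\ell(B\alpha-\beta).
$$

**Step 1: a comparison point.** Let $\mathcal K'=\{u:\kappa Tu\in\mathcal K\}$. Since $\kappa^2TT^\top\preceq\Gamma$, fact (G2) gives $\gamma(\mathcal K')\ge e^{-C_1m}$.

Let $N$ be the seminorm whose unit ball is $\{u:\operatorname{dist}(u,\mathcal K')\le\sqrt{2C_1m}\}$. It is $m^{-1/2}$-Lipschitz, and (G4) gives $\mathbb EN(z)\le3$. It depends only on $(X,\xi)$, so it is independent of $\zeta$. Two applications of (G5) show that, outside an event of probability $4e^{-m}$,
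$$
N(\zeta)\le C_2,\qquad \|\Pi\zeta\|\le C\sqrt m .
$$

Thus $\zeta=u+u'$ with $u\in C_2\mathcal K'$ and $\|u'\|\le C\sqrt m$. Since $\kappa\ge C_2$, we have $Tu\in\mathcal K$. Set $\bar\alpha=\Pi\zeta+(I-\Pi)u'$. Then $B\bar\alpha-\beta=-Tu\in\mathcal K$, so
$$
\|B\bar\alpha-\beta\|\le2s,\qquad F(\bar\alpha)\le C_3m. \tag{C.1}
$$

**Step 2: a distant minimizer forces a large integral.** Put $v_0=-(I-P)\beta$ and $w(g)=(v_0+g)/2$. Define
$$
Z=\int\mathbf 1\{\|w(g)\|\ge\kappa s/4\}\,e^{-\ell(w(g))/2}\,d\gamma_\Gamma(g).
$$

Suppose $\|\hat v\|\ge\kappa s$. By (C.1) and convexity, the segment from $\bar\alpha$ to $\hat\alpha$ contains a point $\alpha$ such that $F(\alpha)\le C_3m$ and $v=B\alpha-\beta$ has norm exactly $\kappa s$. We have
$$
v-v_0=Pv+T\alpha=S\begin{pmatrix}\sqrt r\,Pv/s\\ \alpha/\kappa\end{pmatrix}.
$$
The last vector has squared norm at most $m+\|\alpha\|^2/\kappa^2$. By (G3),
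$$
\gamma_\Gamma(\mathcal K+v-v_0)\ge\exp\Big(-C_1m-\frac m2-\frac{\|\alpha\|^2}{2\kappa^2}\Big).
$$

For $g$ in this translate, $w(g)=(v+a)/2$ with $a\in\mathcal K$. Since $\kappa\ge4$, we have $\|w(g)\|\ge\kappa s/4$. Convexity gives
$$
\ell(w(g))\le\tfrac12\ell(v)+\tfrac12\ell(a)\le\tfrac12(C_1+C_3)m-\tfrac14\|\alpha\|^2 .
$$
Combining the last two displays,
$$
Z\ge\exp\big(-C_4m+\|\alpha\|^2/16\big)\ge e^{-C_4m}. \tag{C.2}
$$

**Step 3: the integral is small.** For fixed $w$ with $\|w\|\ge\kappa s/4$, condition (2.1) gives
$$
\mathbb Ee^{-\ell(w)/2}=\big(1-\mathbb E_xH(x^\top w)\big)^t\le\exp\big(-t\nu H(\nu\kappa s/4)\big).
$$
Since $\nu\kappa\ge4$ and $D(s)\le1/\kappa$, inequality (A.1) yields
$$
H(\nu\kappa s/4)\ge\tfrac12\min\{1,\nu\kappa D(s)/4\}=\nu\kappa D(s)/8 .
$$
By Fubini's theorem, conditionally on $\beta$, we get $\mathbb EZ\le e^{-\nu^2\kappa m/8}$. Choose $\kappa$ so that $\nu^2\kappa/8\ge C_4+1$. Then $\mathbb P(Z\ge e^{-C_4m})\le e^{-m}$.

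Altogether, $\|\hat v\|<\kappa s$ outside an event of probability $7e^{-m}\le e^{-r}$.

### Case 2: exact labels, or $D(s)>1/\kappa$

Let $z_0$ minimize $V$, and put $V_0=V-V(z_0)\ge0$. For a density, log-concavity gives
$$
\mathbb Ee^{V_0(\xi)/2}=\int\sqrt{f(z)f(z_0)}\,dz\le\int f\Big(\frac{z+z_0}2\Big)dz=2. \tag{C.3}
$$
For exact labels, $V_0(\xi)=0$.

Let $\Pi_X$ project onto the row space of $XB$. Comparing $\hat\alpha$ with $\Pi_X\zeta$ gives
$$
\tfrac12\|\hat\alpha\|^2+\sum_iV_0(\xi_i-x_i^\top\hat v)\le\tfrac12\|\Pi_X\zeta\|^2+\sum_iV_0(\xi_i). \tag{C.4}
$$
Both (C.3) and (C.4) hold in either case. By (G5) and (C.3), the right side of (C.4) is at most $Ct$ with probability at least $1-3e^{-t}$. We claim that then
$$
\|\hat\alpha\|\le C\sqrt t,\qquad \sum_i|x_i^\top\hat v|\le C\kappa st. \tag{C.5}
$$

Only the second bound, for noise with a density, needs proof. Unimodality gives
$$
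\frac1{2\kappa}\le H(s)\le\frac12\int|f(z)-f(z-s)|\,dz\le sf(z_0).
$$
Put $b=e/f(z_0)\le2e\kappa s$. Unimodality also gives $f(z_0\pm b)\le1/b$, that is, $V_0(z_0\pm b)\ge1$. By convexity, $|z-z_0|\le b(1+V_0(z))$ for all $z$. Apply this to $\xi_i$ and to $\xi_i-x_i^\top\hat v$, and sum using (C.4). This proves (C.5).

Now condition on $\beta$. Let $P'$ project onto the span of $\beta$ and $\operatorname{range}(P)$, and put $T'=(I-P')B$. Then $\operatorname{rank}P'\le r+1$, $\|T'\|_F^2\le\tau_r$ and $\hat v=P'\hat v+T'\hat\alpha$. With $\eta=\nu^2/32$, define
$$
\mathcal V=\{v:\ \|v\|=1,\ \ v=P'v+T'a\ \text{ for some $a$ with }\|a\|\sqrt{\tau_r}\le\eta\sqrt t\}.
$$
For independent random signs $\varepsilon_i$, isotropy and $r\le t'$ give
$$
\mathbb E\sup_{v\in\mathcal V}\sum_i\varepsilon_ix_i^\top v\le\sqrt{t(r+1)}+\eta t\le2\eta t .
$$

The function $\psi(z)=\min\{|z|,\nu\}$ is 1-Lipschitz, and $\mathbb E\psi(x^\top v)\ge\nu^2$ for unit $v$. Symmetrization, contraction and the bounded differences inequality give, with probability at least $1-e^{-\nu^2t/8}$,
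$$
\inf_{v\in\mathcal V}\sum_i\psi(x_i^\top v)\ge\nu^2t-4\eta t-\nu^2t/4\ge\nu^2t/2. \tag{C.6}
$$

If $\|\hat v\|\le\|\hat\alpha\|\sqrt{\tau_r}/(\eta\sqrt t)$, then (C.5) gives $\|\hat v\|\le C_\nu s$. Otherwise $\hat v/\|\hat v\|\in\mathcal V$, and (C.5) and (C.6) give $\|\hat v\|\le C\kappa s/\nu^2$. The failure probability is at most $4e^{-\nu^2t/8}\le e^{-r}$. ∎

## D Proof of Theorem 3.2

Write $e_r=\omega(r/t)^2+\tau_r$ and fix $1\le r\le t'$. For $r\le j\le t'$, inequality (A.1) gives $e_j\le(j/r)^2e_r$. By Theorem 3.1,
$$
\mathbb P\big(\mathcal L>C_\nu(j/r)^2e_r\big)\le e^{-j}.
$$
Summing over $j$, the event that $\mathcal L$ is at most the threshold for $j=t'$ contributes at most $C_\nu e_r$ to $\mathbb E\mathcal L$.

For the complement, use $\mathcal L\le2\tau_0\|\hat\alpha\|^2+2\|\beta\|^2$. By (C.3), (C.4) and (G5), $\mathbb E\mathcal L^2\le Ct^2\tau_0^2$. Cauchy–Schwarz bounds the remaining contribution by $Cte^{-t'/2}\tau_0$. Hence
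$$
\mathbb E\mathcal L\le C_\nu\big(e_r+e^{-t'/4}\tau_0\big). \tag{D.1}
$$

It remains to prove (D.1) for $r=0$, where $e_0=\tau_0$. If $\omega(1/t)\le\kappa\sqrt{\tau_0}$, then $e_1\le(1+\kappa^2)e_0$, and the case $r=1$ suffices.

Otherwise take $s=\omega(1/t)$, $P=\Pi=0$, $S=\kappa B$ and any $m\ge1$. Lemma 3.3 and Step 1 apply unchanged. Remove the indicator from $Z$, so that $\mathbb EZ\le1$. The calculation leading to (C.2) now applies directly to $\alpha=\hat\alpha$, since $P=0$ and no condition on $\|v\|$ is needed. Together with Markov's inequality, it gives $\|\hat\alpha\|^2\le16(C_4+1)m$ with probability at least $1-7e^{-m}$. Thus $\mathbb E\|\hat\alpha\|^2\le C$ and $\mathbb E\mathcal L\le C\tau_0$.

Finally, $\min_{0\le r\le t'}e_r\le\mathcal E_{t'}(W)$, because $\omega$ is nondecreasing. ∎

## E Proof of Theorem 3.5

Even if $X\beta$ is revealed, the posterior covariance is $\Sigma^{1/2}(I-Q)\Sigma^{1/2}$ for an orthogonal projection $Q$ of rank at most $t$. Writing $\tau_r=\tau_r(\Sigma)$, we get
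$$
\mathbb E\mathcal L(\tilde\beta)\ge\tau_t. \tag{E.1}
$$
This settles the case of exact labels. For noise with a density, we show that every integer $k\ge1$ satisfies
$$
\mathbb E\mathcal L(\tilde\beta)\ge c\min\{\omega(k/t)^2,\tau_{k-1}\}. \tag{E.2}
$$

**Step 1: a smaller prior.** Put $s=\omega(k/t)$, $m=3k$ and $\sigma^2=\min\{s^2/2,\tau_{k-1}\}$. We may assume $\sigma>0$. Let $\lambda_1\ge\lambda_2\ge\cdots$ be the eigenvalues of $\Sigma$, and choose
$$
0\le\mu_j\le\min\{\lambda_j,\sigma^2/k\},\qquad \sum_j\mu_j=\sigma^2.
$$
If $\lambda_k\ge\sigma^2/k$, the first $k$ indices suffice. Otherwise the indices $j\ge k$ suffice.

Write $\beta=\beta_0+Sz$, where $S=U\operatorname{diag}(\sqrt{\mu_j})$, $z\sim\gamma$, and $\beta_0$ is an independent Gaussian vector. Reveal $\beta_0$ and subtract $X\beta_0$ from the labels. This reduces the problem to $\beta=Sz$.

**Step 2: the posterior density.** Apply Lemma 3.3 with $\Gamma=4SS^\top$, and put $\mathcal K'=\{u:2Su\in\mathcal K\}$. This set is independent of $z$. By the lemma and (G4), with probability at least $1-3e^{-m}$,
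$$
\gamma(\mathcal K')\ge e^{-C_1m},\qquad z=u+u',\qquad u\in\mathcal K',\qquad \|u'\|\le C\sqrt m .
$$
For $\tilde z\in u'+\mathcal K'$, symmetry and convexity give $S(\tilde z-z)\in\mathcal K$. By (G3),
$$
\int e^{-\ell(S\tilde z-\beta)}\,d\gamma(\tilde z)\ge e^{-C_1m}\gamma(u'+\mathcal K')\ge e^{-C_5m}.
$$
The left side equals $1/\pi(z\mid X,y)$, where $\pi$ is the posterior density with respect to $\gamma$. So $\pi(z\mid X,y)\le e^{C_5m}$ on this event.

**Step 3: small balls.** Conditioning on the data and using (G2), for every $\delta>0$,
$$
\mathbb P\big(\|\tilde\beta-\beta\|\le\delta\sigma,\ \ \pi(z\mid X,y)\le e^{C_5m}\big)\le e^{C_5m}\,\mathbb P(\|Sz\|\le\delta\sigma).
$$
Take $\theta=k/(2\delta^2\sigma^2)$. Markov's inequality, concavity of the logarithm and $\mu_j\le\sigma^2/k$ give
$$
\mathbb P(\|Sz\|\le\delta\sigma)\le e^{k/2}\prod_j(1+2\theta\mu_j)^{-1/2}\le e^{k/2}(1+\delta^{-2})^{-k/2}\le(\sqrt e\,\delta)^k .
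$$
For a small absolute $\delta$, it follows that $\mathbb P(\|\tilde\beta-\beta\|\le\delta\sigma)\le4e^{-3k}\le1/5$. This proves (E.2).

**Step 4: the choice of $k$.** Let $k\in\{1,\dots,t\}$ be the least index with $\omega(k/t)^2\ge\tau_k$. Evaluating the minimum in $\mathcal E_t$ at $r=k$ and at $r=k-1$ gives
$$
\mathcal E_t(\Sigma)\le2\min\{\omega(k/t)^2,\tau_{k-1}\},
$$
so (E.2) applies. If there is no such index, then $\mathcal E_t(\Sigma)\le2\tau_t$, and (E.1) applies. ∎
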